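# A Polynomial-Time Method for Compressed Sensing under $\delta_{2k}<3/4$ with Unit-Norm Columns, and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large the restricted isometry constant of a matrix with unit-norm columns can be if sparse vectors are to be recovered efficiently. For each fixed $\delta<3/4$, we give a deterministic polynomial-time algorithm that stably recovers every $k$-sparse vector from every such matrix with $\delta_{2k}\le\delta$. The degree of the polynomial depends on $\delta$. In the other direction, a polynomial-time algorithm for any $\delta>3/4$ would recover nearly flat sparse signals from fewer than $2k\ln(p/k)$ Gaussian measurements, by a constant factor. Under the hypothesis that this is impossible, $3/4$ is the exact computational threshold. Neither $\ell_1$ minimization nor the fraction penalty with a fixed parameter attains it: both can fail for every $\delta>\sqrt3-1$.

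*Keywords:* Compressed sensing, restricted isometry property, nonconvex regularization, computational threshold.

## 1. Introduction

In compressed sensing (CS), a $k$-sparse vector $x\in\mathbb R^p$ is to be found from $y=Ax$, where $A\in\mathbb R^{n\times p}$. The direct formulation is

$$\min_{z}\{\|z\|_0: Az=y\}. \tag{1.1}$$

It is NP-hard [20], and it is usually replaced by

$$\min_{z}\{\|z\|_1: Az=y\} \tag{1.2}$$

or by a nonconvex model. Cui and Fan [10] study the fraction penalty

$$\min_{z}\Big\{\sum_{i=1}^p\frac{\alpha|z_i|}{1+\alpha|z_i|}: Az=y\Big\}. \tag{1.3}$$

Such models are commonly compared through the restricted isometry property (RIP) [9]. The constant $\delta_{2k}(A)$ is the least $\delta$ such that

$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2\quad\text{for all $2k$-sparse }v.$$

Problem (1.1) recovers all $k$-sparse vectors if $\delta_{2k}<1$. For (1.2), the sufficient bound was raised from $\sqrt2-1$ [8], through $0.4931$ [19], to the value $1/\sqrt2$ of Cai and Zhang [7]. Their bound is sharp for (1.2) when column norms are unrestricted [11]. The bound stated in [10] for (1.3) is $0.1273$. Global minimizers of the $\ell_q$ quasi-norm succeed for any $\delta_{2k}<1$ if $q$ is small [21], but no efficient way to compute them is known.

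These results leave open how far an efficient method can go, whatever penalty it uses. Axiotis and Sviridenko [3] conjectured a barrier in terms of large restricted condition numbers. Lin, Mirrokni and Woodruff [18] proved it for least squares under the Small-Set Expansion Hypothesis. That result does not locate a critical value of $\delta_{2k}$.

We consider matrices with **unit-norm columns**. This class includes normalized Bernoulli matrices and normalized dictionaries. To our knowledge, $1/\sqrt2$ is the best published bound on $\delta_{2k}$ for efficient recovery in this class. Our contributions are the following.

1. For every fixed $\delta<3/4$, stable recovery under $\delta_{2k}\le\delta$ is possible in polynomial time (Theorem 3.2). This is unconditional and holds for all $k$ and all signals.
2. For every $\delta>3/4$, polynomial-time recovery would break the sample threshold $2k\ln(p/k)$ of Gaussian CS for nearly flat signals (Theorem 4.1). The reduction is unconditional. The hardness of the Gaussian problem is a hypothesis.
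3. Models (1.2) and (1.3) can fail for every $\delta>\sqrt3-1\approx0.732$ (Proposition 4.1).

The method keeps a covariance matrix together with its estimate of $x$. A large eigenvalue of the covariance gives a direction in which to search. If there is none, the covariance supplies a Gaussian vector, from which we build vectors that violate the RIP unless the estimate is accurate.

Several ingredients have precedents. The sampling argument is a form of Maurey's empirical method, and is related to the decomposition in [7] and the $k$-support norm [1]. The search follows the pattern of regularity and boosting arguments [22]. The division into low-rank and high-rank cases goes back to [2]. Planted null vectors have been used for hardness in [6, 12, 17]. The main new step is the construction in Proposition 2.1.

Sect. 2 presents the algorithm and its convergence analysis. Sect. 3 proves the recovery guarantee, Sect. 4 treats sharpness, and Sect. 5 concludes.

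**Notation and preliminaries.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_{S_r}$ for the Schatten $r$-norm. The letter $C$ denotes absolute constants. The variable $G$ is standard normal, with distribution function $\mathcal N$. We set $0/0=0$. Running time counts operations on real numbers. Eigenvectors, Gaussian integrals and convex programs are needed only to inverse polynomial accuracy.

## 2. Algorithm and Convergence Analysis

In Sects. 2 and 3, $A$ has unit-norm columns and $\delta_{2k}(A)\le\delta<3/4$.

### 2.1. A Sampling Inequality and Scalar Schemes

The column normalization is used through the following lemma.

**Lemma 2.1.** *(i) If $v$ is $m$-sparse and $m\ge2k$, then*

$$\big|\|Av\|^2-\|v\|^2\big|\le\delta\,\frac{m-1}{2k-1}\|v\|^2.$$

*(ii) Let $z\in\mathbb R^p$ and $\pi\in[0,1]^p$, with $\pi_i>0$ whenever $z_i\ne0$. Put $|\pi|=\sum_i\pi_i$. Then*

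$$\big|\|Az\|^2-\|z\|^2\big|\le\delta\Big(1+\frac{(|\pi|-2k+1)_++\sqrt{|\pi|}}{2k-1}\Big)\sum_i\frac{z_i^2}{\pi_i}. \tag{2.1}$$

PROOF. The matrix $E=A^TA-I$ has zero diagonal. Restrict $v$ to a uniformly random $2k$-subset of an $m$-set containing its support. In expectation this multiplies $v^TEv$ by $\frac{2k(2k-1)}{m(m-1)}$ and $\|v\|^2$ by $2k/m$. This proves (i).

For (ii), let $T$ contain each $i$ independently with probability $\pi_i$, and set $v_i=z_i\mathbf 1_{\{i\in T\}}/\pi_i$. Then $\mathbb E\,v^TEv=z^TEz$. By (i),

$$|z^TEz|\le\delta\sum_i\frac{z_i^2}{\pi_i}\,\mathbb E\max\Big\{1,\frac{|T\setminus\{i\}|}{2k-1}\Big\}.$$

Finally, $\mathbb E(|T|-2k+1)_+\le(|\pi|-2k+1)_++\sqrt{|\pi|}$. ∎

We shall apply (2.1) to two random vectors built coordinate by coordinate. The next definition describes one coordinate.

**Definition 2.1.** Let $\rho\in(0,1]$, $c\in[0,1/5]$ and $\sigma=\sqrt{\rho(1-\rho)}$. A *$(\rho,c)$-scheme* consists of

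- numbers $b\in[0,1]$, $\nu,\theta\ge0$ and $Q_1\in[\theta,1]$, with $\nu+\theta=c$;
- a function $R$ with $\mathbb ER(G)=\mathbb E\,GR(G)=0$;
- functions $P,Q:\mathbb R\to[0,1]$ with $\mathbb EQ(G)\le Q_1$.

Let $X\in\{0,1\}$ have mean $\rho$ and be independent of $G$. Put

$$\begin{aligned}Z&=X-b\rho-\nu\sigma G-(1-X)R(G),&\Pi&=X+(1-X)P(G),\\ Z'&=(1-b)\rho+\theta(X-\rho)+(1-X)R(G),&\Pi'&=XQ_1+(1-X)Q(G),\end{aligned}$$

and $W=Z^2/\Pi+Z'^2/\Pi'$. The value $W_0$ of $W$ at $X=0$ must satisfy $(\mathbb EW_0^2)^{1/2}\le C_0\rho$, where $C_0$ is a fixed, sufficiently large absolute constant. The *score* and the *loads* of the scheme are

$$J=\frac1\rho\,\mathbb E\Big[Z^2-Z'^2-\frac34W\Big],\qquad L=\frac{\mathbb E\Pi}{\rho}-2,\qquad L'=\frac{\mathbb E\Pi'}{\rho}-2.$$

The scheme is *plain* if $R=0$ and $P,Q$ are constant.

The loads measure how far the sampling probabilities exceed two per support coordinate. The parameter $s$ below sets the rate at which one load is exchanged for the other.

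**Proposition 2.1.** *For $s\in[1,2]$, let*

$$c(s)=\Big(\frac{0.065\,(s-1)(5-s)}{s^2+2}\Big)^{1/2}.$$

*This function is increasing. For every $\rho\in(0,1]$ there is an explicit $(\rho,c(s))$-scheme such that*

*(i) $J\ge0$ and $s^2L+L'\le0$;*

*(ii) $L'\le0$ if $s=1$, and $L\le0$ if $s=2$;*

*(iii) $\nu=0$ if $\rho\le0.9\,c(s)^2$, and the scheme is plain if $\nu=0$ or $\rho>0.3$.*

The proof is given in Appendix (A). Now fix a large integer $N$ and set

$$\eta=0.9\,c(1+1/N)^2,\qquad\gamma=\eta^8.$$

Thus $\eta$ is of order $1/N$.

**Proposition 2.2.** *Given $\rho_i\in(0,1]$ with $\sum_i\rho_i\le2k$, one can compute a common $c$ and $(\rho_i,c)$-schemes such that*

$$J_i\ge-C\sqrt\eta,\qquad\sum_i\rho_iL_i\le0,\qquad\sum_i\rho_iL_i'\le C\eta k.$$

*Moreover, $\nu_i=0$ if $\rho_i<\eta$, and the $i$th scheme is plain unless $\eta\le\rho_i\le0.3$.*

The proof is given in Appendix (B).

### 2.2. The Calibration Method

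For now, assume that

$$\|x\|_0\le k,\qquad\|x\|\le1,\qquad\|y-Ax\|\le\gamma. \tag{2.2}$$

A *state* is a triple $\Xi=(u,U,q)$ in the convex set $\mathcal K$ defined by

$$\|Au-y\|\le2\gamma,\quad U\succeq uu^T,\quad\operatorname{tr}U\le2,\quad q\in[0,1]^p,\quad\sum_iq_i\le2k,\quad u_i^2\le q_iU_{ii}.$$

We identify $\Xi$ with the matrix $\begin{pmatrix}1&u^T\\u&U\end{pmatrix}\oplus\operatorname{diag}(q/k)$. It is positive semidefinite, has order $d=2p+1$, and has trace at most $5$. The true state $\Xi^*=(x,xx^T,\mathbf 1_{\operatorname{supp}x})$ belongs to $\mathcal K$.

Given a state, put $\Sigma=U-uu^T$. If $u_i\ne0$, put $\rho_i=u_i^2/U_{ii}$ and $a_i=U_{ii}/u_i$. Otherwise put $\rho_i=0$. Note that $\rho_i\le q_i$. We divide the coordinates into three types.

- *Heavy:* $U_{ii}>1/(\eta k)$. There are at most $2\eta k$ of these. Set $b=1$, $\nu=c$, $\theta=0$, $R=0$, $P=1$ and $Q=Q_1=0$.
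- *Idle:* not heavy, and either $u_i=0$, or both $\rho_i\ge\eta$ and $U_{ii}\le\eta^2/k$. Set $b=\nu=0$, $\theta=c$, $R=P=0$, $Q=\rho_i$ and $Q_1=1$.
- *Regular:* all others. Proposition 2.2 provides their schemes and the common value $c$.

Let $w\sim N(0,\Sigma)$. For coordinates whose scheme is not plain, put $g_i=w_i/(a_i\sqrt{\rho_i(1-\rho_i)})$, which is standard normal. Define

$$\begin{aligned}z_i&=x_i-b_iu_i-\nu_iw_i-a_iR_i(g_i)\mathbf 1_{\{x_i=0\}},\\ z_i'&=(1-b_i)u_i+\theta_i(x_i-u_i)+a_iR_i(g_i)\mathbf 1_{\{x_i=0\}},\\ (\pi_i,\pi_i')&=\begin{cases}(1,Q_{1,i}),&x_i\ne0,\\(P_i(g_i),Q_i(g_i)),&x_i=0,\end{cases}\qquad\mathcal W=\sum_i\Big(\frac{z_i^2}{\pi_i}+\frac{z_i'^2}{\pi_i'}\Big).\end{aligned} \tag{2.3}$$

Terms with $R_i=0$ are omitted. Let $D=\operatorname{diag}(\nu_i)$ and $v=((1-b_i)u_i)_i$, and let $f$ be a unit leading eigenvector of $\Sigma$. The *tests* of the state are the following six functions of the variable $x$:

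$$\begin{aligned}T_1&=\langle f,x-u\rangle,&T_2&=\langle f,x-u\rangle^2,\\ T_3&=\|AD(x-u)\|^2-2\langle Av,AD(x-u)\rangle,&T_4&=\mathbb E\big[\|z\|^2-\|z'\|^2-\tfrac34\mathcal W\big],\\ T_5&=\frac1k\sum_i\big(\mathbb E\pi_i-2\cdot\mathbf 1_{\{x_i\ne0\}}\big),&T_6&=\frac1k\sum_i\big(\mathbb E\pi_i'-2\cdot\mathbf 1_{\{x_i\ne0\}}\big).\end{aligned}$$

**Proposition 2.3.** *Each $T_j$ is an affine function of $(x,xx^T,\mathbf 1_{\operatorname{supp}x})$, with coefficients computable from $A$ and $\Xi$. Its affine extension $T_j[\cdot]$ to states is $(C/\eta)$-Lipschitz in the norm $S_1$. At the state $\Xi$ itself,*

$$T_1[\Xi]=0,\quad T_2[\Xi]=\|\Sigma\|,\quad T_3[\Xi]=\mathbb E\|ADw\|^2,\quad T_4[\Xi]\ge-C\sqrt\eta,\quad T_5[\Xi],T_6[\Xi]\le C\eta.$$

*In addition, $\|AD\|^2\le C/\eta$ and $\|Av\|\le C$, and $\mathbb E\mathcal W^2\le C$ when $\|x\|\le1$.*

The proof is given in Appendix (C). Call $\Xi$ *calibrated* if its own six tests satisfy $|T_j[\Xi^*]-T_j[\Xi]|\le\gamma$. The algorithm cannot evaluate $T_j[\Xi^*]$, so it tries every way in which calibration can fail.

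---

**Algorithm 1: Calibration search.**

**Input:** $A,y,k,N$. Put $r=1+1/\ln d$.

**Output:** a list of vectors.

1. Start a tree whose root is the set $\mathcal K$.
2. At a nonempty node $\mathcal C$, minimize $\|\Xi\|_{S_r}$ over $\mathcal C$. Add the component $u$ of the minimizer $\Xi$ to the list.
3. Form the tests of $\Xi$ and the twelve children $\{\Xi'\in\mathcal C:\pm(T_j[\Xi']-T_j[\Xi])\ge\gamma/2\}$.
4. Repeat steps 2 and 3 down to depth $\lceil C_1\eta^{-18}\ln d\rceil$, where $C_1$ is a large absolute constant.

---

### 2.3. Convergence Analysis

**Theorem 2.1.** *Under (2.2), Algorithm 1 visits a calibrated state. For fixed $N$ it runs in polynomial time.*

The proof is given in Appendix (D).

## 3. Recovery Guarantees

### 3.1. Approximate Recovery

**Theorem 3.1.** *Under (2.2), every calibrated state satisfies*

$$\|x-u\|^2\le\frac{C(\sqrt\eta+k^{-1/2})}{3/4-\delta}.$$

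PROOF. Write $h=x-u$, so that $\|Ah\|\le3\gamma$. All expectations are over $w$.

*The two vectors have almost the same measured energy.* Let $\widehat R$ have entries $a_iR_i(g_i)\mathbf 1_{\{x_i=0\}}$. It has mean zero. It is uncorrelated with $w$, because

$$\mathbb E[w_jR_i(g_i)]=\operatorname{Cov}(w_j,g_i)\,\mathbb E[GR_i(G)]=0.$$

Since $\theta_i=c-\nu_i$, we obtain

$$\begin{aligned}\mathbb E\|Az\|^2&=\|A(v+h)\|^2+\mathbb E\|ADw\|^2+\mathbb E\|A\widehat R\|^2,\\ \mathbb E\|Az'\|^2&=\|A(v+ch-Dh)\|^2+\mathbb E\|A\widehat R\|^2.\end{aligned}$$

Their difference is $T_3[\Xi]-T_3[\Xi^*]$ plus terms containing $Ah$. Calibration and Proposition 2.3 give

$$\big|\mathbb E\|Az\|^2-\mathbb E\|Az'\|^2\big|\le C\gamma/\sqrt\eta. \tag{3.1}$$

*The sampling probabilities sum to at most about $2k$.* The tests $T_5$ and $T_6$ give $\mathbb E|\pi|,\mathbb E|\pi'|\le2k+C\eta k$. The tests $T_1$ and $T_2$ give $\|\Sigma\|\le\gamma+\gamma^2$. Since $\operatorname{tr}\Sigma\le2$, it follows that $\|\Sigma\|_{S_2}\le2\sqrt\gamma$.

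Only regular coordinates with $\eta\le\rho_i\le0.3$ have random $\pi_i$ or $\pi_i'$. They form a set $I$ with $|I|\le2k/\eta$, and $\Sigma_{ii}\ge0.7\eta^2/k$ on $I$. By the Hermite expansion, $[0,1]$-valued functions of two jointly normal variables have covariance at most the absolute correlation of those variables. Hence

$$\operatorname{Var}|\pi|\le\frac{k}{0.7\eta^2}\sum_{i,j\in I}|\Sigma_{ij}|\le\frac{k\,|I|\,\|\Sigma\|_{S_2}}{0.7\eta^2}\le C\eta k^2.$$

The same holds for $\pi'$. Thus, for both $\pi$ and $\pi'$, the fraction in the parentheses of (2.1) has $L^2$ norm at most $C(\sqrt\eta+k^{-1/2})$.

*Conclusion.* Apply (2.1) to $(z,\pi)$ and $(z',\pi')$. Using (3.1), the Cauchy–Schwarz inequality and $\mathbb E\mathcal W^2\le C$, we find

$$\mathbb E\big[\|z\|^2-\|z'\|^2\big]\le\delta\,\mathbb E\mathcal W+C(\sqrt\eta+k^{-1/2}).$$

The test $T_4$ gives

$$\mathbb E\big[\|z\|^2-\|z'\|^2\big]\ge\tfrac34\,\mathbb E\mathcal W-C\sqrt\eta.$$

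Therefore $(3/4-\delta)\,\mathbb E\mathcal W\le C(\sqrt\eta+k^{-1/2})$. Finally, $\mathbb E(z_i-z_i')=(1-\theta_i)h_i$ and $\theta_i\le1/5$, so

$$\tfrac{16}{25}\|h\|^2\le2\,\mathbb E(\|z\|^2+\|z'\|^2)\le2\,\mathbb E\mathcal W.\qquad∎$$

### 3.2. Exact and Stable Recovery

Subtracting an estimate from $x$ can double the sparsity. We avoid this by subtracting only its large entries.

Fix $\tau\in(0,1)$ with $(1+2\tau)\delta<3/4$, and let $k'=\lfloor(1+\tau)k\rfloor$. Lemma 2.1(i) gives $\delta_{2k'}\le(1+2\tau)\delta$. By Theorems 2.1 and 3.1, we can choose $N$ and $k_0$, depending only on $\delta$, so that the following holds for $k\ge k_0$: under (2.2) with sparsity $k'$, Algorithm 1 lists a vector within $\sqrt\tau/100$ of the signal.

---

**Algorithm 2: Restarted calibration search.**

**Input:** $A,y,k$. Put $x^{(0)}=0$.

**Output:** $k$-sparse vectors $x^{(1)},x^{(2)},\dots$

For $j=0,1,\dots$:

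1. Put $r_j=\|y-Ax^{(j)}\|$ and $\Delta=8r_j/\sqrt\tau$. If $r_j=0$, keep $x^{(j)}$ from now on.
2. Obtain $\bar x$ from $x^{(j)}$ by deleting the entries of modulus below $4r_j/\sqrt{\tau k}$.
3. Run Algorithm 1 with data $(y-A\bar x)/\Delta$ and sparsity $k'$.
4. For each listed $u$, keep the $k$ entries of $\bar x+\Delta u$ of largest modulus. Among these vectors and $x^{(j)}$, let $x^{(j+1)}$ have the smallest residual.

---

**Theorem 3.2.** (RIP condition for polynomial-time recovery). *For every $\delta<3/4$ there are a constant $C_\delta$ and a deterministic algorithm with the following property. Suppose that $A$ has unit-norm columns, $\delta_{2k}(A)\le\delta$, $x$ is $k$-sparse and $y=Ax+e$. Given $A,y,k$ and $j\ge1$, the algorithm returns, in time $O_\delta\big(j(np)^{C_\delta}\big)$, a $k$-sparse vector with*

$$\|x^{(j)}-x\|\le2^{1-j}\|y\|+C_\delta\|e\|. \tag{3.2}$$

PROOF. By the lower RIP bound, every $k$-sparse $x'$ satisfies

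$$\|x'-x\|\le2(\|y-Ax'\|+\|e\|). \tag{3.3}$$

If $k<k_0$, minimize the residual over all supports and use (3.3). Otherwise run Algorithm 2.

Suppose that $r_j>0$ and $\|e\|\le\gamma r_j$. Then $\|x^{(j)}-x\|\le4r_j$, so $\bar x$ has at most $\tau k$ nonzero entries outside $\operatorname{supp}x$. Hence $x-\bar x$ is $k'$-sparse, and

$$\|x-\bar x\|\le4r_j+4r_j/\sqrt\tau\le\Delta.$$

Thus (2.2) holds for $(x-\bar x)/\Delta$. Some listed $u$ therefore satisfies $\|\bar x+\Delta u-x\|\le0.08\,r_j$. Keeping the $k$ largest entries at most doubles this error, and so

$$r_{j+1}\le0.16\sqrt2\,r_j+\gamma r_j\le r_j/2.$$

If instead $\|e\|>\gamma r_j$, then $r_{j+1}\le r_j<\|e\|/\gamma$. By induction, $r_j\le\max\{2^{-j}\|y\|,\|e\|/\gamma\}$. Now (3.3) gives (3.2). ∎

**Remark 1.** Let $e=0$. Once the right side of (3.2) is below the smallest nonzero $|x_i|$, the support of $x^{(j)}$ contains that of $x$. Least squares on this support then returns $x$ exactly.

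## 4. Sharpness

Both results of this section use one inequality.

**Lemma 4.1.** *Let $|S|=k$, $0\le\rho\le1/2$ and $\kappa_\rho=\frac{3}{4(1-\rho)}-\rho$. For a $2k$-sparse vector $v$, put $a=k^{-1/2}\sum_{i\in S}v_i$ and $t=k^{-1/2}\sum_iv_i$. Then*

$$\Big|\frac{\kappa_\rho}{2}t^2-\frac{(a-\rho t)^2}{1-\rho}\Big|\le\kappa_\rho\|v\|^2.$$

PROOF. The upper bound follows from $t^2\le2\|v\|^2$. For the lower bound, let $\beta=(1+2\rho)/4\le1/2$ and $B=(1-\beta)^2+\beta^2$. Sparsity gives $(a-\beta t)^2\le B\|v\|^2$. By the Cauchy–Schwarz inequality,

$$(a-\rho t)^2\le\big(B+2(\beta-\rho)^2\big)\big(\|v\|^2+t^2/2\big).$$

The first factor equals $3/4-\rho(1-\rho)=(1-\rho)\kappa_\rho$. ∎

### 4.1. Hardness above $3/4$

For $0<\omega<1/10$, consider the following problem.

**Gaussian problem $\mathrm{GP}(\omega)$.** Let $k=\lfloor p^{\omega^2}\rfloor$ and $n=\lfloor2(1-\omega)k\ln(p/k)\rfloor$. A fixed unknown $x$ has exactly $k$ nonzero entries, with moduli in $[1,1+\omega]$. Given a standard Gaussian matrix $M\in\mathbb R^{n\times p}$ and $y=Mx$, recover $x$ with probability at least $1/2$, for all large $p$.

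The value $2k\ln(p/k)$ is the threshold of $\ell_1$ minimization [13]. For flat signals it is also expected to be a computational barrier; see [5, 15] for evidence. The amplitudes here range over an interval, so lattice methods for discrete signals do not apply. Our hardness hypothesis is that there are arbitrarily small $\omega$ for which $\mathrm{GP}(\omega)$ has no polynomial-time algorithm.

**Theorem 4.1.** *Let $\delta>3/4$. Suppose that a randomized polynomial-time algorithm recovers $x$ from $(A,Ax,k)$ with probability at least $2/3$, whenever $A$ has unit-norm columns, $\delta_{2k}(A)\le\delta$ and $x$ is $k$-sparse. Then $\mathrm{GP}(\omega)$ is solvable in polynomial time for all sufficiently small $\omega$.*

PROOF. Let $S=\operatorname{supp}x$ and $\hat x=x/\|x\|$. Choose an orthogonal matrix $O$, depending only on $y$, with $Oy=\|y\|e_1$. The matrix $M(I-\hat x\hat x^T)$ is independent of $y$. So the first row $\zeta^T$ of $OM$ and the block $B$ of its other rows have the form

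$$\zeta=\frac{\|y\|}{\|x\|}\hat x+(I-\hat x\hat x^T)\xi,\qquad B=B_0(I-\hat x\hat x^T).$$

Here $\xi$ and $B_0$ are standard Gaussian, and $\xi,B_0,y$ are independent. The estimates below hold with probability $1-o(1)$ as $p\to\infty$.

Uniformly for $i\in S$,

$$\operatorname{sign}(x_i)\,\zeta_i\ge(1-o(1))\frac{\sqrt{n/k}}{1+\omega}-(1+o(1))\sqrt{2\ln k}\ge(1-3\omega)\sqrt{2\ln p}.$$

Hence $T=\{i:|\zeta_i|\ge(1-3\omega)\sqrt{2\ln p}\}$ contains $S$. For $i\notin S$ we have $\zeta_i=\xi_i$, so Markov's inequality gives $|T|\le p^{7\omega}$. After multiplying column $i$ by $\operatorname{sign}\zeta_i$, we may assume that $x\ge0$. Then $\|\hat x-\mathbf 1_S/\sqrt k\|\le\omega$.

The singular values of an $m\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [14]. The matrix $B_0$ is independent of $T$, and $T$ has at most $p^{21\omega k}$ subsets of size $\min\{3k,|T|\}$. Take $t^2=44\omega k\ln p$ and use a union bound. For all $2k$-sparse $v\in\mathbb R^T$ we get

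$$\big|\|B_Tv\|^2/n-\|v\|^2+\langle v,\hat x\rangle^2\big|\le C\sqrt\omega\,\|v\|^2.$$

Now form

$$\widetilde A=\begin{pmatrix}\sqrt{3/(8k)}\;\mathbf 1^T\\ B_T/\sqrt n\end{pmatrix}.$$

In the notation of Lemma 4.1,

$$\|\widetilde Av\|^2-\|v\|^2=\tfrac38t^2-a^2+O(\sqrt\omega)\|v\|^2.$$

The lemma with $\rho=0$ gives $\delta_{2k}(\widetilde A)\le3/4+C\sqrt\omega$. The same identity shows that the column norms are $1+O(\sqrt\omega)$. Normalizing the columns yields a matrix $A$ with $\delta_{2k}(A)\le3/4+C\sqrt\omega\le\delta$, if $\omega$ is small.

Since $Bx=0$, the vector $\widetilde Ax_T$ is a positive multiple of $e_1$. Thus $Ax'=e_1$ has a solution with support $S$. The assumed algorithm finds $S$, and least squares on $M_S$ gives $x$. The success probability is at least $2/3-o(1)$. ∎

### 4.2. Comparison with the Penalty Models

**Proposition 4.1.** *For every $\delta>\sqrt3-1$ there are $k$, a matrix $A$ with unit-norm columns and $\delta_{2k}(A)\le\delta$, and a $k$-sparse vector $x$ that does not minimize (1.2). For every $\alpha>0$, all sufficiently small positive multiples of $x$ also fail to minimize (1.3) for their own measurements.*

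PROOF. Let $l,p\to\infty$ with $\rho=l/p\to1-\sqrt3/2$. Then $\kappa_\rho\to\sqrt3-1$. For $|S|=l$, put $h=\mathbf 1_S-\rho\mathbf 1$ and choose $\widetilde A$ with

$$\widetilde A^T\widetilde A=I-\frac{hh^T}{\|h\|^2}+\frac{\kappa_\rho}{2l}\mathbf 1\mathbf 1^T.$$

Then $\widetilde Ah=0$, and Lemma 4.1 gives $\delta_{2l}(\widetilde A)\le\kappa_\rho$.

The column norms are $1+O(1/l)$. After normalization we obtain $A$, with a null vector $h'$ whose entries are $h_i(1+O(1/l))$. The $\ell_1$ masses of $h'$ on and off $S$ differ by $O(1)$. Enlarge $S$ to a set $S'$ of size $k=l+\lceil\sqrt l\rceil$. For large $l$, the set $S'$ carries more than half of $\|h'\|_1$, and Lemma 2.1(i) gives $\delta_{2k}(A)\le\delta$.

Let $x$ agree with $h'$ on $S'$ and vanish elsewhere. Then $x-h'$ has the same measurements as $x$ and a smaller $\ell_1$ norm. Finally, the objective of (1.3) at $tz$ equals $\alpha t\|z\|_1+O(t^2)$ as $t\downarrow0$. This gives the second claim. ∎

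## 5. Conclusion

For matrices with unit-norm columns, every fixed bound $\delta_{2k}\le\delta<3/4$ permits stable recovery in polynomial time. Under the hypothesis of Sect. 4.1, no bound above $3/4$ does. The algorithm is not intended for practical use, because the degree of its running time is very large. We have not treated the endpoint $\delta=3/4$, unequal column norms, or low-rank matrices.

## Appendix

### (A) Proof of Proposition 2.1

Put $t=s-1$, $m=s^2+2$ and $\varepsilon=t(4-t)/(16m)$, so that $c^2=1.04\,\varepsilon$. We have

$$\frac{d\varepsilon}{dt}=\frac{12-6t-6t^2}{16m^2}\ge0,\qquad c^2\le\min\{0.0325,\ 0.087\,t\}.$$

The conditions on $R$ imply that every scheme satisfies

$$\mathbb E[Z^2-Z'^2]=\rho(1-\rho)(1+\nu^2-\theta^2). \tag{A.1}$$

**Step 1: $\rho>0.3$.** Take $\nu=c$ and $R=0$.

If $\rho\ge1/2$, take $b=P=1$ and $Q=Q_1=0$. Then $Z'=0$, $J=\mathbb EZ^2/(4\rho)\ge0$ and $L,L'\le0$.

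If $0.3<\rho<1/2$, take $b=3/4$, $P=\rho/(1-\rho)$ and $Q=Q_1=2\rho$. Then $L=L'=0$ and

$$J=\Big[\frac{29}{128}+\frac\rho8-\frac{27}{64}\big(\rho^2+(1-\rho)^2\big)\Big]-c^2(1-\rho)\Big[\frac34\Big(\rho+\frac{(1-\rho)^2}{\rho}\Big)-1\Big].$$

The first bracket increases with $\rho$ and is at least $0.019$. The second is at most $0.45$. Thus $J\ge0.019-0.011>0$.

**Step 2: a construction for $\rho\le0.3$.** For $\beta<\vartheta$ define the *shape*

$$\psi(G)=(\beta-G)_++H\mathbf 1_{\{G>\vartheta\}}-\mu,\qquad H=\frac{\mathcal N(\beta)}{\mathcal N'(\vartheta)},$$

where $\mu$ is chosen so that $\mathbb E\psi=0$. The choice of $H$ gives $\mathbb EG\psi=0$. Put $K=H-\mu$. We use three shapes, whose constants are shown rounded.

| Shape | $\beta$ | $\vartheta$ | $\mu$ | $K$ |
|---|---|---|---|---|
| I | 0.8 | 2 | 1.2523 | 13.345 |
| II | 0 | 1.25 | 0.6882 | 2.049 |
| III | −1 | 0.5 | 0.2224 | 0.228 |

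Given $b$, $\nu$ and a shape, put $\theta=c-\nu$, $\lambda=\nu\sigma$ and $R=\lambda\psi$. At $X=0$ we have $Z=-F_1$ and $Z'=F_2$, where

$$F_1=b\rho+\lambda(G+\psi(G)),\qquad F_2=(1-b-\theta)\rho+\lambda\psi(G).$$

At $X=1$ we have $Z'=F_3:=(1-b-\theta)\rho+\theta$. Since $\psi\ge-\mu$ and $G+\psi\ge\beta-\mu$, all three are nonnegative if

$$b\rho\ge(\mu-\beta)\lambda,\qquad(1-b-\theta)\rho\ge\mu\lambda. \tag{A.2}$$

Assume (A.2). Put $\Lambda=1-b+s(1-\rho)b$ and $\ell=\Lambda/m$, and set

$$P=\min\{1,F_1/(s\ell)\},\qquad Q=\min\{1,F_2/\ell\},\qquad Q_1=\min\{1,F_3/\ell\}.$$

This defines a scheme. Indeed, $F_3\ge\max\{\theta,\mathbb EF_2\}$ and $\ell\le1$, which give the conditions on $Q_1$. The moment condition follows from $W_0\le s\ell F_1+F_1^2+\ell F_2+F_2^2$ and $\lambda\le C\rho$. The loads satisfy

$$L+1\le\frac{(1-\rho)b}{s\ell},\qquad L'+2\le\frac{1-b}{\ell}. \tag{A.3}$$

These imply $s^2L+L'\le0$.

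For $F\ge0$ we have $F^2/\min\{1,F/\ell\}=\ell F+F(F-\ell)_+$. Hence (A.1) gives

$$J=(1-\rho)(1+2c\nu-c^2)-\frac34\Big[(1-b\rho)^2+\lambda^2+\frac{\Lambda^2}{m}+F_3(F_3-\ell)_++\frac{1-\rho}{\rho}\mathcal E\Big], \tag{A.4}$$

where $\mathcal E=\mathbb E[F_1(F_1-s\ell)_++F_2(F_2-\ell)_+]$.

To bound $\mathcal E$ when $\lambda>0$, suppose that

$$\frac{s\ell-\mathbb EF_1}{\lambda}\ge\Gamma_1,\quad\frac{\ell-\mathbb EF_2}{\lambda}\ge\Gamma_2,\quad\frac{s\ell}{s\ell-\mathbb EF_1}\le B_1,\quad\frac{\ell}{\ell-\mathbb EF_2}\le B_2,$$

with $\Gamma_1\ge K+0.8$ and $\Gamma_2\ge\max\{K,0.8\}$. We have

$$G+\psi\le\max\{G,\beta\}+K,\qquad\psi\le\max\{K,\beta-\mu-G\}.$$

Write $\mathcal T(a,B)=\mathbb E(G-a)_+^2+B\,\mathbb E(G-a)_+$. Using $F(F-\ell)_+=(F-\ell)_+^2+\ell(F-\ell)_+$, we obtain

$$\mathcal E\le\lambda^2\big[\mathcal T(\Gamma_1-K,B_1\Gamma_1)+\mathcal T(\Gamma_2+\mu-\beta,B_2\Gamma_2)\big]. \tag{A.5}$$

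Lower bounds $\Gamma_j$ may be used here because the right side decreases in each $\Gamma_j$. This follows from $\mathbb E(G-a)_+\le0.8\,\mathbb P(G>a)$ for $a\ge0$.

**Step 3: $1.9c^2<\rho\le0.3$.** Take $b=1/(2-\rho)$ and $\nu=c$. Use shape II if $\rho\le0.15$ and shape III otherwise. With $w=\rho/(2-\rho)$,

$$\mathbb EF_1=w,\qquad\mathbb EF_2=F_3=(1-\rho)w,\qquad\ell=\frac{(1+s)(1-\rho)}{m(2-\rho)}.$$

For shape II, (A.2) reduces to $\rho(1-w^2)\ge4\mu^2c^2$. The left side increases with $\rho$ and is at least $1.898c^2$ at $\rho=1.9c^2$, whereas $4\mu^2<1.895$. For shape III, (A.2) holds because $w\ge1.25\lambda$ when $\rho\ge0.15$.

Since $s(1+s)/m\ge2/3$ and $(1+s)/m\ge1/2$,

$$\frac{\mathbb EF_1}{s\ell}\le\frac{3\rho}{2(1-\rho)}<1,\qquad\frac{\mathbb EF_2}{\ell}=\frac{F_3}{\ell}\le2\rho<1. \tag{A.6}$$

The identities $3+\frac{3(1+s)^2}{4m}=4(1+\varepsilon)$ and $1-w^2=\frac{4(1-\rho)}{(2-\rho)^2}$ turn (A.4) into

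$$\frac{J}{1-\rho}=(1+\varepsilon)w^2-\varepsilon+c^2\Big(1-\frac{3\rho}{4}\Big)-\frac{3\mathcal E}{4\rho}.$$

If $c=0$, then $\varepsilon=\mathcal E=0$ and $J\ge0$. Let $c>0$. Using $w^2\ge\rho^2/4\ge7.69\rho^2c^2$ and $\lambda^2\le c^2\rho$, we get

$$\frac{J}{(1-\rho)c^2}\ge7.69\rho^2-\frac34\rho+\frac1{26}-\frac{3\mathcal E}{4\lambda^2}.$$

It therefore suffices to show that $\mathcal E\le0.026\lambda^2$ for $\rho\le0.15$, and that $\mathcal E\le0.13\lambda^2$ for $\rho>0.15$.

Now

$$\frac{s(1+s)}{m}=\frac23+\frac{t(t+5)}{3m}\ge\frac23+6.4c^2.$$

The arithmetic–geometric mean inequality gives the first of the following bounds, and $c\le0.1803$ gives the second:

$$\frac{s\ell-\mathbb EF_1}{\lambda}\ge\frac{2}{2-\rho}\sqrt{\frac{6.4(2-5\rho)}{3\rho}},\qquad\frac{\ell-\mathbb EF_2}{\lambda}\ge\frac{1/2-\rho}{0.1803\,(2-\rho)}\sqrt{\frac{1-\rho}{\rho}}.$$

Both right sides decrease with $\rho$. Together with (A.5) and (A.6), they yield the following values.

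| Range | $\Gamma_1$ | $\Gamma_2$ | $B_1$ | $B_2$ | Bound on $\mathcal E/\lambda^2$ |
|---|---|---|---|---|---|
| $\rho\le0.15$ | 4.55 | 2.49 | 1.36 | 1.43 | $\mathcal T(2.5,6.2)+\mathcal T(3,3.6)<0.017$ |
| $0.15<\rho\le0.3$ | 2.21 | 0.99 | 2.8 | 2.5 | $\mathcal T(1.98,6.2)+\mathcal T(1.98,2.5)<0.1$ |

For the last column, the pairs $(\mathbb E(G-a)_+,\mathbb E(G-a)_+^2)$ at $a=1.98,\ 2.5,\ 3$ are at most $(0.009,0.0062)$, $(0.0021,0.0013)$ and $(0.0004,0.0003)$. Hence $J\ge0$.

**Step 4: $\rho\le1.9c^2$.** Put

$$\Theta=\frac14-\frac{3}{4m}=\frac{t(2+t)}{4m},$$

and note that $\Theta\ge2\varepsilon\ge1.923c^2$. First try $b=\nu=0$. Then $\ell=1/m$ and $\mathcal E=0$, so

$$J=\Theta-\rho-c^2(1-\rho)-\tfrac34F_3(F_3-1/m)_+,\qquad F_3=c+(1-c)\rho. \tag{A.7}$$

*Case $t\ge0.6$.* Here $F_3\le0.231$, and

$$J\ge\frac14-\frac3{4m}-2.9c^2+1.9c^4-0.174\Big(0.231-\frac1m\Big).$$

At $t=0.6$ the right side exceeds $0.0007$. It increases on $[0.6,1]$, since the derivative of $-0.576/m$ is at least $0.064$ and that of $2.9c^2$ is at most $0.057$. Thus $J\ge0$.

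*Case $t<0.6$.* Here $c+(1-c)\rho\le0.217<1/m$. So (A.7) is nonnegative if $\rho\le\Theta-c^2$.

It remains to treat $\Theta-c^2<\rho\le1.9c^2$. Write $\rho=\chi^2c^2$, where $0.96\le\chi\le1.38$. Use shape I with

$$b=(1-t)/4,\qquad\lambda=2.2\,b\rho.$$

Then $\nu=\lambda/\sigma<c$. The first condition in (A.2) holds because $2.2(\mu-\beta)<1$. The second follows from $c\le0.061+0.939t$, which is a consequence of $c^2\le0.087t$.

Since $\rho\le0.166t$, we have $\Lambda=1+b(t-s\rho)\ge1$. Hence $F_3\le1/m\le\ell$ and $\rho\le0.1235\,t(4-t)\,\ell$. The polynomial $t(4-t)(8.1-7.1t)$ is at most $8$ on $[0,0.6]$. It follows that

$$\mathbb EF_2+13.35\lambda\le(8.1-7.1t)\rho\le\ell,\qquad\frac{s\ell}{\lambda}\ge\frac{1+t}{0.272\,t(1-t)}\ge21.$$

Thus (A.5) applies with $\Gamma_1=20$, $\Gamma_2=13.35$ and $B_1=B_2=2$. It gives $\mathcal E\le10^{-6}\lambda^2$.

Expand (A.4), using $s/m\ge1/3$ and $0\le t-s\rho\le t$:

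$$J\ge(2+t-6b-3b^2t)\frac{t}{4m}-c^2-(1-2b)\rho+4.4\,bc\sigma+\big(c^2\rho-4.38\,b^2\rho^2\big)-10^{-6}c^2.$$

The term $c^2\rho-4.38\,b^2\rho^2$ is nonnegative. Moreover,

$$2+t-6b-3b^2t\ge0.5+2.3t,\qquad\frac{t}{4m}\ge\frac{(1+t/4)c^2}{1.04},\qquad\sqrt{1-\rho}\ge1-0.1t.$$

Therefore

$$\frac{J}{c^2}\ge-0.52+2.33t+0.55t^2-\frac{1+t}{2}\chi^2+1.1(1-t)(1-0.1t)\chi.$$

The right side is concave in $\chi$. At $\chi=0.96$ it is at least $0.07$. At $\chi=1.38$ it is at least $0.045-0.292t+0.7t^2>0.01$. This completes the proof of (i).

**Step 5: the remaining assertions.** In Step 1, both loads are nonpositive. In Step 3, (A.3) gives $L'\le-1/2$ at $s=1$ and $L\le0$ at $s=2$. Step 4 is empty at $s=1$ and has $L=-1$ at $s=2$. This proves (ii). Assertion (iii) follows from the construction and $\Theta-c^2\ge0.9c^2$. ∎

### (B) Proof of Proposition 2.2

For $s_j=1+j/N$, $0\le j\le N$, take the schemes of Proposition 2.1. Put $V_j=\sum_i\rho_iL_i$ and $V_j'=\sum_i\rho_iL_i'$. Then

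$$s_j^2V_j+V_j'\le0,\qquad V_0'\le0,\qquad V_N\le0.$$

Since $L,L'\ge-2$ and $s^2L+L'\le0$, we also have $|V_j|\le4k$.

If $V_0\le0$, use the schemes at $s_0$. Otherwise choose $j$ with $V_j>0\ge V_{j+1}$, and choose $\lambda\in[0,1]$ with $(1-\lambda)V_j+\lambda V_{j+1}=0$. Take this convex combination of all the data of the two schemes, including $c$, for every coordinate.

The variables $Z,Z',\Pi,\Pi'$ are affine in these data, and $W$ is convex. So the combinations are schemes with a common $c$. Their first total load is zero. Their second is at most

$$\lambda|V_{j+1}|(s_{j+1}^2-s_j^2)\le Ck/N.$$

In (A.1), the term $\nu^2-\theta^2=c(\nu-\theta)$ differs from its linear interpolant by at most $|c(s_{j+1})-c(s_j)|\le C/\sqrt N$. Together with the convexity of $W$, this gives $J_i\ge-C\sqrt\eta$. The last assertions follow from Proposition 2.1(iii), the monotonicity of $c$, and $c(s_0)=0$. ∎

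### (C) Proof of Proposition 2.3

The diagonal of $D$ has at most $2\eta k+2k/\eta$ nonzero entries. Lemma 2.1(i) gives $\|AD\|^2\le C/\eta$. Since $\sum_iv_i^2/q_i\le\operatorname{tr}U\le2$, Lemma 2.1(ii) gives $\|Av\|\le C$. The tests $T_1,T_2,T_3$ are quadratic polynomials in $x$, and the extension of $(x-u)(x-u)^T$ takes the value $\Sigma$ at $\Xi$. All assertions about these three tests follow.

Next consider the contribution of coordinate $i$ to $T_4$. A heavy coordinate contributes $\frac14((x_i-u_i)^2+c^2\Sigma_{ii})$. An idle coordinate with $u_i=0$ contributes $\frac14(1-7c^2)x_i^2$. Both extensions are nonnegative at $\Xi$.

For any other coordinate, drop the index $i$ from the scheme. When $x_i\ne0$, the contribution is the quadratic polynomial

$$\Psi(x_i)=\frac14\big[(x_i-bu_i)^2+\nu^2\Sigma_{ii}\big]-\Big(1+\frac{3}{4Q_1}\Big)\big[(1-b-\theta)u_i+\theta x_i\big]^2.$$

Let $Z_0,Z_0'$ be the values of $Z,Z'$ at $X=0$. The Cauchy–Schwarz inequality gives

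$$(1-b-\theta)^2\rho^2=(\mathbb EZ_0')^2\le Q_1\,\mathbb E[Z_0'^2/Q]\le C_0Q_1\rho. \tag{C.1}$$

In particular, the second term of $\Psi$ vanishes if $Q_1=0$. When $x_i=0$, the terms $R^2$ cancel in $\mathbb E(z_i^2-z_i'^2)$. The contribution is then $\Psi(0)-d_i$, where

$$d_i=\frac34a_i^2\Big[\mathbb EW_0-\mathbb E(b\rho+\nu\sigma G)^2-\frac{(\mathbb EZ_0')^2}{Q_1}\Big].$$

By $P\le1$, the conditions on $R$, and (C.1), we have $0\le d_i\le C_0U_{ii}\le C_0/(\eta k)$.

So the contribution equals $\Psi(x_i)-d_i+d_i\mathbf 1_{\{x_i\ne0\}}$. Since $\theta\le Q_1$, the coefficient of $x_i^2$ is $O(1)$ and that of $x_i$ is $O(|u_i|)$. This proves that $T_4$ is affine and $(C/\eta)$-Lipschitz. The same bounds show that the $i$th term of $\mathcal W$ has $L^2$ norm at most $C(x_i^2+U_{ii})$. Hence $\mathbb E\mathcal W^2\le C$.

To evaluate the contribution at $\Xi$, substitute $(u_i,U_{ii},q_i)$ for $(x_i,x_i^2,\mathbf 1_{\{x_i\ne0\}})$. Replacing $q_i$ by $\rho_i\le q_i$ can only decrease the result. The triple $(u_i,U_{ii},\rho_i)$ consists of the corresponding moments of $a_iX$. Thus the value is at least $a_i^2\rho_iJ_i=U_{ii}J_i$.

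Regular coordinates have $J_i\ge-C\sqrt\eta$. Idle coordinates with $u_i\ne0$ have $J_i\ge-C$, and their entries $U_{ii}$ sum to at most $(2k/\eta)(\eta^2/k)=2\eta$. Therefore $T_4[\Xi]\ge-C\sqrt\eta$.

Finally, the contributions of coordinate $i$ to $kT_5[\Xi]$ and $kT_6[\Xi]$ are

$$\mathbb EP-(1+\mathbb EP)q_i,\qquad\mathbb EQ-(2-Q_1+\mathbb EQ)q_i.$$

The coefficients of $q_i$ are bounded, which gives the Lipschitz bounds. They are also negative, so for regular coordinates the contributions are at most $\rho_iL_i$ and $\rho_iL_i'$. The contributions are nonpositive for idle coordinates and at most $1$ for heavy ones. Proposition 2.2 now gives $T_5[\Xi],T_6[\Xi]\le C\eta$. ∎

### (D) Proof of Theorem 2.1

For $1<r\le2$, Ball, Carlen and Lieb [4] proved that

$$\tfrac12\big(\|Y+Y'\|_{S_r}^2+\|Y-Y'\|_{S_r}^2\big)\ge\|Y\|_{S_r}^2+(r-1)\|Y'\|_{S_r}^2.$$

Suppose that $\Xi\in\mathcal C$ minimizes the squared norm on the convex set $\mathcal C$ to within $\varsigma$. Apply the inequality at the midpoint of $\Xi$ and any $\Xi'\in\mathcal C$. This gives

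$$\|\Xi'\|_{S_r}^2\ge\|\Xi\|_{S_r}^2+\frac{r-1}{2}\|\Xi'-\Xi\|_{S_r}^2-2\varsigma. \tag{D.1}$$

Our choice of $r$ also gives $\|\cdot\|_{S_1}\le3\|\cdot\|_{S_r}$.

Suppose that a node contains $\Xi^*$ and that its state $\Xi$ is not calibrated. Then some child contains $\Xi^*$, with slack at least $\gamma/2$ in the new constraint. By Proposition 2.3, every point of this child has $S_1$ distance at least $\eta\gamma/C$ from $\Xi$. Take $\varsigma$ to be a sufficiently small multiple of $\eta^{18}/\ln d$. By (D.1), the squared norm increases by at least $\eta^{18}/(C\ln d)$ on passing to the child. It never exceeds $25$. So this branch reaches a calibrated state within the prescribed depth.

The tree has $d^{O(\eta^{-18})}$ nodes. Along the branch just described, each feasible set contains a ball of inverse polynomial radius. To see this, add a small multiple of $I$ to $xx^T$ and move $\mathbf 1_{\operatorname{supp}x}$ slightly into $(0,1)^p$. The ellipsoid method [16] therefore finds a feasible $\varsigma$-minimizer at these nodes in polynomial time. Any other node at which it fails within that time is discarded. ∎
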